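# IRREGULAR SAMPLING WITH DERIVATIVES IN HIGHER DIMENSIONS: SHARP CONDITIONS FOR RECTANGULAR SPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f\in L^2(\mathbb R^n)$ have spectrum in the box $\prod[-\omega_j,\omega_j]$, and let its derivatives of order at most $k$ be sampled on a set that meets every axis-parallel box with sides $\delta_1,\dots,\delta_n$. We prove that $f$ can be stably reconstructed, by an iteration with an explicit rate, whenever $\sum\delta_j\omega_j<(k+1)\pi$. The constant is optimal for all $n$ and $k$. For sets with a prescribed separation and a bounded, possibly varying, number of derivatives at each point, we find the optimal sufficient condition in terms of the Beurling density. For spectrum in the Euclidean unit ball the analogue of the first result fails: the supremum of the covering radii that suffice in all dimensions is $k+O(\sqrt{k\log k})$, rather than $(k+1)\pi/2$.

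Measuring derivatives of a band-limited function along with its values should allow one to place the sampling points farther apart. For regular sampling on the line the gain is classical: with bandwidth $\omega$ and derivatives up to order $k$, the critical spacing is $(k+1)\pi/\omega$. This paper studies how much of that gain survives for irregular sampling sets in $\mathbb R^n$.

The starting point is two theorems of Gröchenig [10]. The first reconstructs a function of one variable from irregular samples of $f,\dots,f^{(k)}$ with gaps $\delta<\pi/\omega$. Its contraction factor decreases exponentially in $k$, but it does not reach the spacing $(k+1)\pi/\omega$. The second reconstructs a function of several variables from its values, provided that boxes with sides $\delta_j$ around the sampling points cover $\mathbb R^n$ and $\delta\cdot\omega=\sum\delta_j\omega_j<\ln2$.

Without derivatives the sharp condition is $\delta\cdot\omega<\pi$. It is a case of Beurling's covering theorem [6, 4, 15], and explicit weighted frame bounds are available [1, 3]. In one variable, sampling with derivatives on separated sets is described sharply by a weighted Beurling density [12].

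Much less is known when $n\ge2$ and $k\ge1$. Necessary conditions of Landau's type [14] were given in [11]. The best sufficient condition that I know for general sets is due to Adcock, Gataric and Hansen [2], who extended a one-dimensional result of Razafinjatovo [16]. In the present notation it allows $\delta\cdot\omega$ up to about $(2/e)(k+1)$ for large $k$. They pose the existence of a sharp theorem of Beurling's type with derivatives as an open problem [2, Remark 3.5].

Covering conditions also exclude every set with a single large hole. A high density alone is no remedy, since a band-limited function can vanish on hyperplanes. Ronkin [18] and Berndtsson [5] obtained uniqueness theorems by taking the separation of the points into account as well. As far as I know, the optimal constant in such a condition has not been determined.

We therefore consider two questions:

1. *How large may the gaps be when derivatives up to order $k$ are measured?*

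2. *Which density guarantees reconstruction from a set with a given separation?*

In §2 we show that $\delta\cdot\omega<(k+1)\pi$ is the sharp gap condition for rectangular spectra (Theorem 1). This solves the problem of [2] for boxes. Section 3 answers the second question for rectangular spectra and bounded multiplicities. If the boxes around the sampling points do not overlap, the threshold for the density, counted with multiplicity, is $\delta\cdot\omega/(\pi\delta_1\cdots\delta_n)$ (Theorem 2).

Section 4 contains two variations. For fixed dimension and large $k$, an exponentially small contraction factor is attained at any fixed fraction of the critical gap (Theorem 3). For the ball we determine the optimal dimension-free covering radius asymptotically in $k$ (Theorem 4).

The main idea is to leave the real space. The proof of Beurling's theorem in [15] works at a real maximum of $|f|$. We work instead at a maximum of $|f(x+iy)|\prod\cosh^{-b_j}y_j$ in $\mathbb C^n$. In Mercator coordinates a vertical strip of width $\pi$ is a hemisphere. The geometry attached to this weight is therefore compatible both with real translations and with rotations about every real point. The rotations give a Schwarz lemma that detects the order of a zero with no loss in the constant.

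## 1. Preliminaries

We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$, $\|f\|=\|f\|_{L^2(\mathbb R^n)}$, $\operatorname{sinc}t=(\sin t)/t$ and $\mathbf 1=(1,\dots,1)$. The vectors $\omega$ and $\delta$ have positive entries, and $\Omega$ is a compact subset of $Q_\omega=\prod[-\omega_j,\omega_j]$.

The spaces $B^2(\Omega)\subset B^\infty(\Omega)$ consist of the square-integrable, respectively bounded, functions with spectrum in $\Omega$. These extend to entire functions of $z=x+iy\in\mathbb C^n$, and
$$|f(z)|\le e^{h(y)}\|f\|_\infty,\qquad h(y)=\sum_j\omega_j|y_j|.$$

Let $B_\delta(x)=x+\prod[-\delta_j/2,\delta_j/2]$. A set $X$ is *$\delta$-dense* if the boxes $B_\delta(p)$, $p\in X$, cover $\mathbb R^n$. It is *$\delta$-separated* if their interiors are disjoint, and *separated* if this holds for some $\delta$.

A point $p$ has *multiplicity* $m_p$ if $D^\alpha f(p)$ is sampled for $|\alpha|<m_p$. When all derivatives up to order $k$ are sampled, we always write $m=k+1$. Sampling on a countable set $X$ with weights $v_p\ge0$ is *stable* if there are $A,B>0$ with
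$$A\|f\|^2\le\sum_{p\in X}v_p\sum_{|\alpha|<m_p}\omega^{-2\alpha}|D^\alpha f(p)|^2\le B\|f\|^2,\qquad f\in B^2(\Omega).\tag{1}$$

**Lemma 1** (Frame iteration [8]). *Assume (1), and put*
$$K_{p,\alpha}(x)=\frac1{(2\pi)^n}\int_\Omega(-i\xi)^\alpha e^{i\xi\cdot(x-p)}d\xi,\qquad Sf=\sum_pv_p\sum_{|\alpha|<m_p}\omega^{-2\alpha}D^\alpha f(p)K_{p,\alpha}.$$
*Then the iteration*
$$f_0=0,\qquad f_{l+1}=f_l+\frac2{A+B}\,S(f-f_l)\tag{2}$$
*uses only the samples of $f$, and $\|f-f_l\|\le\left(\frac{B-A}{B+A}\right)^l\|f\|$.*

Indeed, $D^\alpha f(p)=\langle f,K_{p,\alpha}\rangle$, so (1) says that $A\,\mathrm{Id}\le S\le B\,\mathrm{Id}$.

**Lemma 2** (Upper bound). *Let $\psi_p\ge0$ be supported in $B_\delta(p)$, with $\sum\psi_p\le1$ a.e., and let $v_p=\int\psi_p$. Then for $f\in B^2(\Omega)$ and every $\alpha$,*
$$\sum_pv_p\,\omega^{-2\alpha}|D^\alpha f(p)|^2\le e^{\delta\cdot\omega}\|f\|^2.$$

*Proof.* We use the oscillation estimate of [10]. Let $g=\omega^{-\alpha}D^\alpha f$. For $p\in B_\delta(x)$, Taylor's formula gives $|g(p)|\le\sum_\beta(\delta/2)^\beta|D^\beta g(x)|/\beta!$. By Bernstein's inequality the right side has $L^2$-norm at most $e^{\delta\cdot\omega/2}\|f\|$. Now square, multiply by $\psi_p(x)$, sum and integrate. □

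Let $P_y$ be the product of the one-dimensional Poisson kernels with parameters $|y_j|$. The parameter $0$ stands for the point mass at the origin.

**Lemma 3** (Plancherel–Pólya). *For $f\in B^\infty(Q_\omega)$, $y,y'\in\mathbb R^n$ and $0<q<\infty$,*
$$|f(\cdot+iy)|^q\le e^{qh(y-y')}\,P_{y-y'}*|f(\cdot+iy')|^q.\tag{3}$$
*Consequently, for $0<q\le\infty$,*
$$\|f(\cdot+iy)\|_q\le e^{h(y-y')}\|f(\cdot+iy')\|_q.\tag{4}$$

In one variable, (3) is the Poisson majorization of the bounded subharmonic function $|e^{\pm i\omega z}f(z)|^q$ in a half-plane; see [7, Ch. 6]. The general case follows one variable at a time.

**Lemma 4** (Mercator coordinates). *The map $w=\tan(z/2)$ takes the strip $\Sigma=\{|x|<\pi/2\}\subset\mathbb C$ conformally onto the unit disc, and*
$$\cosh y=\frac{1+|w|^2}{|1+w^2|},\qquad\frac{\cos x}{\cosh y}=\frac{1-|w|^2}{1+|w|^2},\qquad\frac{dx\,dy}{\cosh^2y}=\frac{4\,dA(w)}{(1+|w|^2)^2},\tag{5}$$
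*where $dA$ is area measure. The last measure is invariant under rotations of $w$ and gives $\{r<|w|<1\}$ the mass $2\pi(1-r^2)/(1+r^2)$.*

This follows from $2|\cos(z/2)|^2=\cosh y+\cos x$, $\;2|\sin(z/2)|^2=\cosh y-\cos x$, and $2\,dw/dz=1+w^2=\cos^{-2}(z/2)$.

## 2. The sharp gap condition

Let $X$ be a countable $\delta$-dense set. No separation is assumed. Choose measurable functions $\psi_p\ge0$ supported in $B_\delta(p)$ with $\sum\psi_p=1$, and put $v_p=\int\psi_p$. Every point has multiplicity $m=k+1$.

**Theorem 1.** (a) *Reconstruction: Suppose that*
$$\delta\cdot\omega<(k+1)\pi,$$
*and define $\varepsilon$ by $\delta\cdot\omega=(1-4\varepsilon)(k+1)\pi$. Then (1) holds with*
$$A=\frac{\varepsilon^6}{9\cdot64^{k+1}}\prod_{j=1}^n\frac{\varepsilon^2\delta_j\omega_j}{8+\varepsilon\delta_j\omega_j},\qquad B=\binom{n+k}{k}e^{\delta\cdot\omega}.\tag{6}$$
*Hence the iteration (2) recovers every $f\in B^2(\Omega)$ from the values $D^\alpha f(p)$, $p\in X$, $|\alpha|\le k$.*

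(b) *Sharpness: If $\delta\cdot\omega>(k+1)\pi$, there are a separated $\delta$-dense set $X$ and a nonzero $f\in B^2(Q_\omega)$ for which all these values vanish.*

The essential step is an estimate in the supremum norm. Put
$$Jf(p)=\max_{|\alpha|\le k}\omega^{-\alpha}|D^\alpha f(p)|.$$

**Proposition 1.** *Let $0<\lambda<1$ and $\delta\cdot\omega\le\lambda^2m\pi$. For every $\delta$-dense set $X$, countable or not, and every $f\in B^\infty(Q_\omega)$,*
$$\|f\|_\infty\le\frac{3\cdot8^m}{(1-\lambda)^3}\,\sup_{p\in X}Jf(p).\tag{7}$$

*Proof.* 1. By enlarging $\delta$ we may assume that $\delta\cdot\omega=\lambda^2m\pi$. Rescaling the variables changes neither $\delta\cdot\omega$ nor (7), so we may also assume that all $\delta_j=\lambda\pi$. Then $\sum\omega_j=\lambda m$. Set
$$b_j=\frac{\omega_j}\lambda,\qquad W(y)=\prod_j\cosh^{b_j}y_j,\qquad Y=\{y:\max_j|\tanh y_j|\le\lambda\},\qquad s=(1-\lambda)^{3/2}.\tag{8}$$
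Note that $\sum b_j=m$. Let
$$N=\sup_{z\in\mathbb C^n}\frac{|f(z)|}{W(y)}\ \ge\ \|f\|_\infty.$$
The derivative of $b_j\log\cosh t$ is at least $\omega_j$ where $\tanh t\ge\lambda$. By (4), the quotient $\|f(\cdot+iy)\|_\infty/W(y)$ therefore does not decrease when $y$ is replaced by the nearest point of the cube $Y$. Thus $N$ is finite and equals the supremum over $\mathbb R^n+iY$.

2. Fix $z\in\mathbb R^n+iY$, and choose $p\in X$ with $|x_j-p_j|\le\lambda\pi/2$ for all $j$. Put $w_j=\tan\frac{z_j-p_j}2$. By (5),
$$\frac{1-|w_j|^2}{1+|w_j|^2}\ge\cos\frac{\lambda\pi}2\,\sqrt{1-\lambda^2}\ge s>\tanh s,$$
and so $|w_j|<e^{-s}$.

On the unit polydisc define the holomorphic function
$$F_p(w')=f(p+2\arctan w')\prod_j\bigl(1+(w_j')^2\bigr)^{b_j}.\tag{9}$$
Here $\arctan$ acts on each coordinate, and principal branches are used. For $z'=p+2\arctan w'$, the first identity in (5) gives
$$|F_p(w')|=\frac{|f(z')|}{W(y')}\prod_j(1+|w_j'|^2)^{b_j}.\tag{10}$$
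We restrict $F_p$ to the complex line through $w$ and write
$$G(\zeta)=F_p(\zeta w)\prod_j(1+|w_j|^2)^{-b_j}=\sum_{l\ge0}c_l\zeta^l.\tag{11}$$
Then $G$ is holomorphic near the disc $|\zeta|\le e^s$, and $|G(1)|=|f(z)|/W(y)$. For $|\zeta|=e^s$ we obtain from (10)
$$|G(\zeta)|\le N\prod_j\left(\frac{1+e^{2s}|w_j|^2}{1+|w_j|^2}\right)^{b_j}\le N\left(\frac2{1+e^{-2s}}\right)^m=\frac{Ne^{ms}}{\cosh^ms},\tag{12}$$
because each quotient increases with $|w_j|$.

Apply the maximum principle on $|\zeta|\le e^s$ to $\zeta^{-m}\bigl(G(\zeta)-\sum_{l\le k}c_l\zeta^l\bigr)$ and evaluate at $\zeta=1$. The result is
$$\frac{|f(z)|}{W(y)}\le\frac N{\cosh^ms}+2\sum_{l\le k}|c_l|.\tag{13}$$

3. The coefficients $c_0,\dots,c_k$ depend only on the Taylor polynomial of degree $k$ of $f(p+\cdot)$. We estimate them by coefficientwise majorization of power series:

- that Taylor polynomial is majorized by $Jf(p)\exp(\sum\omega_jz_j)$;
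- $2\arctan(\zeta w_j)$ is majorized by $\log\frac{1+\zeta}{1-\zeta}$;
- $(1+\zeta^2w_j^2)^{b_j}$ is majorized by $(1-\zeta^2)^{-b_j}$.

Since $\sum\omega_j\le\sum b_j=m$, the polynomial $\sum_{l\le k}c_l\zeta^l$ is majorized by
$$Jf(p)\left(\frac{1+\zeta}{1-\zeta}\right)^m(1-\zeta^2)^{-m}=Jf(p)(1-\zeta)^{-2m}.$$
Evaluation at $\zeta=1/2$ gives $2\sum_{l\le k}|c_l|\le2^{k+1}4^mJf(p)=8^mJf(p)$.

Taking the supremum over $z$ in (13), we find
$$N(1-\cosh^{-m}s)\le8^m\sup_XJf.$$
Finally, $1-\cosh^{-m}s\ge1-(1+s^2/2)^{-1}\ge s^2/3$. This proves (7). □

*Proof of Theorem 1.* (a) The upper bound is Lemma 2. For the lower bound we localize $f$ with a multiplier of small spectrum, as in [15, 3].

Fix $u\in\mathbb R^n$ and put
$$g(x)=f(x)\prod_j\operatorname{sinc}\bigl(\varepsilon\omega_j(x_j-u_j)\bigr),\qquad\omega'=(1+\varepsilon)\omega,\qquad\delta'=(1+\varepsilon)\delta.$$
Then $g\in B^\infty(Q_{\omega'})$, $g(u)=f(u)$, and
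$$\delta'\cdot\omega'=(1+\varepsilon)^2(1-4\varepsilon)m\pi\le(1-\varepsilon)^2m\pi.$$

From $\operatorname{sinc}t=\frac12\int_{-1}^1e^{it\xi}d\xi$ and one integration by parts, $|\operatorname{sinc}^{(l)}t|\le\min(1,2/|t|)$ for all $l\ge0$. Let $J'$ be defined as $J$, with $\omega'$ in place of $\omega$. Leibniz's rule gives
$$J'g(p)\le Jf(p)\,E(p-u),\qquad E(x)=\prod_j\min\Bigl(1,\frac2{\varepsilon\omega_j|x_j|}\Bigr).$$
The function $E^*(t)=\max_{B_\delta(t)}E$ satisfies
$$\|E^*\|^2=\prod_j\Bigl(\delta_j+\frac8{\varepsilon\omega_j}\Bigr).$$

Let $x\in\mathbb R^n$, $t\in B_{\varepsilon\delta}(x)$ and $\psi_p(t)>0$. Then $p\in B_\delta(t)\subset B_{\delta'}(x)$, and hence
$$\min_{B_{\delta'}(x)}(J'g)^2\le Jf(p)^2E^*(t-u)^2.$$
Multiply by $\psi_p(t)$, sum over $p$ and average over $t\in B_{\varepsilon\delta}(x)$. It follows that
$$\min_{B_{\delta'}(x)}(J'g)^2\le H(u):=\prod_j(\varepsilon\delta_j)^{-1}\int_{\mathbb R^n}\sum_p\psi_p(t)Jf(p)^2E^*(t-u)^2\,dt.$$
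As $x$ is arbitrary, the set $\{(J'g)^2\le H(u)\}$ is $\delta'$-dense. Proposition 1 with $\lambda=1-\varepsilon$ yields
$$|f(u)|^2\le9\cdot64^m\varepsilon^{-6}H(u).$$
Integration in $u$ gives $A\|f\|^2\le\sum_pv_pJf(p)^2$, with $A$ as in (6). This implies the lower bound in (1).

(b) Choose $0<c<1$ with $c^2\delta\cdot\omega\ge m\pi$, and put
$$f(x)=\sin^m\Bigl(\frac{c\,\omega\cdot x}m\Bigr)\prod_j\operatorname{sinc}\bigl((1-c)\omega_jx_j\bigr)\in B^2(Q_\omega).$$
On each box $B_{c\delta}(x)$ the argument of the sine runs through an interval of length at least $\pi$. So the zero set of the sine is $c\delta$-dense. A maximal $\frac{1-c}2\delta$-separated subset of it is $\delta$-dense, and $f$ vanishes there to order at least $m$. □

**Discussion.** 1. After a rescaling that makes $\delta$ and $\omega$ parallel, the condition of [2, Theorem 3.1] for values and gradients is approximately $\delta\cdot\omega<1.63$. Theorem 1 replaces this by $2\pi$. For large $k$ the admissible gaps grow by the factor $\pi e/2\approx4.27$ in every coordinate direction.

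2. Restricting $f$ to a line through a real maximum cannot by itself give Theorem 1. The function $\cos\sqrt{t^2+\pi^2/4}$ has spectrum in $[-1,1]$ and a double zero at the origin. It attains its maximal modulus already at $t=\sqrt3\,\pi/2$, whereas the argument would need the distance $\pi$.

3. The constant in (7) does not depend on the dimension. The bounds (6) do, and they are not claimed to be optimal. For large $k$ a much faster iteration is given in §4.1.

## 3. Sampling sets with large holes

We now let the boxes $B_\delta(p)$ form a packing instead of a covering. The multiplicities may vary from point to point, and the density is counted with multiplicity:
$$D^-=\liminf_{R\to\infty}\ \inf_{x\in\mathbb R^n}\ R^{-n}\sum_{p\in X\cap(x+[0,R]^n)}m_p.$$

**Theorem 2.** (a) *Reconstruction: Let $X$ be $\delta$-separated, with bounded multiplicities. If*
$$D^->\frac{\delta\cdot\omega}{\pi\,\delta_1\cdots\delta_n},\tag{14}$$
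*then (1) holds with $v_p=1$ and some $A,B>0$. Hence the iteration (2) recovers every $f\in B^2(\Omega)$.*

(b) *Sharpness: Let $\delta$ and $\omega$ be arbitrary, and let $D$ be smaller than the right side of (14). Then there are a $\delta$-separated set $X$ with bounded multiplicities and $D^->D$, and a nonzero $f\in B^2(Q_\omega)$ all of whose samples vanish.*

Throughout this section we rescale so that all $\delta_j=\pi$. Let $m_p\le M$, and put
$$\mu=\sum_pm_p\chi_{B_\delta(p)},$$
so that $0\le\mu\le M$ a.e. Condition (14) becomes $\pi^nD^->\sum\omega_j$.

We first bound the density of the zeros. As in [18, 5], each real zero is shown to use up a definite part of a mass whose total is controlled by the bandwidth. Lemma 4 makes this comparison exact.

**Proposition 2.** *Let $X$ be $\delta$-separated with $m_p\le M$, and assume that $P_{T\mathbf 1}*\mu\ge\theta>0$ for some $T>0$. If a nonzero $f\in B^\infty(Q_\omega)$ vanishes to order at least $m_p$ at every $p\in X$, then $\theta\le\sum\omega_j$.*

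*Proof.* 1. We shall work with $|f|^q$ and let $q\to0$. Fix $\eta>0$. Multiplying $f$ by $\prod_j\operatorname{sinc}^L(\eta x_j/L)$, with an integer $L>1/q$, puts it in $L^q$ and preserves its zeros. This replaces $\omega$ by $\omega+\eta\mathbf 1$, whatever the value of $q$. Since $\eta$ can be sent to $0$ at the end, we may assume that for each small $q$ we are given a function $f\in L^q$ satisfying the hypotheses. We take $q\max\omega_j<1$.

Put
$$u(z)=|f(z)|^q,\qquad I(y)=\int u(x+iy)\,dx,\qquad\sigma(y)=\prod_j\cosh^{-2}y_j.$$
By (4), $\log I$ is Lipschitz, and
$$|\partial_jI|\le q\omega_jI\ \text{ a.e.},\qquad e^{-qh(y)}\le\frac{I(y)}{I(0)}\le e^{qh(y)}.\tag{15}$$
Let $u_r$ be the convolution of $u$ with a smooth probability density supported in the ball of radius $r$ in $\mathbb C^n$. Then $u_r$ is smooth and plurisubharmonic, and $u_r\to u$ locally uniformly as $r\to0$. Write $\Delta_j$ for the Laplacian in the variable $z_j$.

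2. We claim that for every $p\in X$,
$$q\,m_p\int_{p+\Sigma^n}u\,\sigma\,dx\,dy\le\liminf_{r\to0}\sum_j\int_{p+\Sigma^n}\Delta_ju_r\,\cosh y_j\;\sigma\,dx\,dy.\tag{16}$$
Take $p=0$, and let $w_j=\tan(z_j/2)$ and $t_j=\log|w_j|$. For $t\in(-\infty,0)^n$, denote by $U(t)$ and $U_r(t)$ the means of $u$ and $u_r$ over the torus $\{|w_j|=e^{t_j},\ j=1,\dots,n\}$. Torus means of plurisubharmonic functions are convex in $t$ and nondecreasing in each $t_j$. Since $U_r\to U$, convexity gives $\nabla U_r\to\nabla U$ almost everywhere.

For fixed $w$, the function $\zeta^{-m_p}f(2\arctan(\zeta w))$ is holomorphic in $\zeta$. The circular means of the $q$th power of its modulus therefore increase with the radius. Averaging over $w$ in a torus shows that $e^{-qm_p\tau}U(t+\tau\mathbf 1)$ is nondecreasing in $\tau$. Hence
$$q\,m_pU\le\sum_j\partial_jU\quad\text{a.e.}\tag{17}$$

By Green's formula, $2\pi\,\partial_jU_r(t)$ is the integral of $\Delta_ju_r\,dx_jdy_j$ over $\{|w_j|<e^{t_j}\}$, averaged over the remaining circles. Integrate this against $\sigma\,dx\,dy$. By Tonelli's theorem and Lemma 4, a point $z_j$ receives the weight $(1-|w_j|^2)/(1+|w_j|^2)=\cos x_j/\cosh y_j$. Thus
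$$\int_{\Sigma^n}\partial_jU_r(t)\,\sigma\,dx\,dy=\int_{\Sigma^n}\Delta_ju_r\,\cos x_j\cosh y_j\;\sigma\,dx\,dy.$$
Rotation invariance also gives $\int_{\Sigma^n}U(t)\,\sigma\,dx\,dy=\int_{\Sigma^n}u\,\sigma\,dx\,dy$. Now (16) follows from (17), Fatou's lemma and $\cos x_j\le1$.

3. The sets $p+\Sigma^n$ are disjoint and $\Delta_ju_r\ge0$. So we may sum (16) over $p$ and extend the integration on the right to all of $\mathbb C^n$.

The function $I_r(y)=\int u_r(x+iy)\,dx$ is a mollification of $I$, and hence $|\partial_jI_r|\le q\omega_jI_r$. All derivatives of $u_r$ are integrable in $x$, with integrals $O(e^{qh(y)})$. Therefore $\int\Delta_ju_r\,dx=\partial_j^2I_r$, and integration by parts gives
$$\int\partial_j^2I_r\,\cosh y_j\;\sigma\,dy=\int\partial_jI_r\,\sinh y_j\;\sigma\,dy\le q\omega_j\int I_r\,|\sinh y_j|\,\sigma\,dy.$$
Letting $r\to0$ and dividing by $q$, we obtain
$$\iint\mu(x)\,u(x+iy)\,\sigma(y)\,dx\,dy\le\sum_j\omega_j\int I(y)\,|\sinh y_j|\,\sigma(y)\,dy.\tag{18}$$

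4. Put $a=\sum\omega_j$. Apply (3) with $y'=y+T\mathbf 1$ and integrate against $M-\mu\ge0$. Since $P_{T\mathbf 1}*(M-\mu)\le M-\theta$, this and (4) give
$$\int(M-\mu(x))\,u(x+iy)\,dx\le e^{qaT}(M-\theta)\,I(y+T\mathbf 1)\le e^{2qaT}(M-\theta)\,I(y).$$
Thus $\int\mu(x)u(x+iy)\,dx\ge\theta_qI(y)$, where $\theta_q=M-e^{2qaT}(M-\theta)$. For small $q$ we have $\theta_q>0$, and (15) and (18) yield
$$\theta_q\int e^{-qh}\,\sigma\,dy\le\sum_j\omega_j\int e^{qh}\,|\sinh y_j|\,\sigma\,dy.$$
This inequality no longer involves $f$. As $q\to0$, we have $\theta_q\to\theta$ and each integral tends to $2^n$. Hence $\theta\le\sum\omega_j$. □

*Proof of Theorem 2.* (a) Choose $\eta>0$ and $\theta,\theta'$ with
$$\sum\omega_j+n\eta<\theta<\theta'<\pi^nD^-.$$
If $\chi$ is the normalized characteristic function of a sufficiently large cube, then $\chi*\mu\ge\theta'$. Since $\|P_{T\mathbf 1}-P_{T\mathbf 1}*\chi\|_1\to0$ as $T\to\infty$, there is a $T$ with $P_{T\mathbf 1}*\mu\ge\theta$.

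We claim that for some constant $C$,
$$\|g\|_\infty\le C\sup_{p\in X}\max_{|\alpha|<m_p}|D^\alpha g(p)|,\qquad g\in B^\infty(Q_{\omega+\eta\mathbf 1}).\tag{19}$$
The proof uses Beurling's method of weak limits [6]. If (19) fails, there are functions $g_l$ with $\|g_l\|_\infty=1$ whose samples tend to zero uniformly. Choose $\tau_l\in\mathbb R^n$ with $|g_l(\tau_l)|\ge1/2$. By Montel's theorem, a subsequence of $g_l(\cdot+\tau_l)$ converges locally uniformly in $\mathbb C^n$ to a nonzero $g\in B^\infty(Q_{\omega+\eta\mathbf 1})$.

The sets $X-\tau_l$ are $\delta$-separated and their multiplicities are bounded. Along a further subsequence they converge locally, with their multiplicities, to a $\delta$-separated set $X'$. The corresponding function $\mu'$ is the a.e. limit of $\mu(\cdot+\tau_l)$, so $P_{T\mathbf 1}*\mu'\ge\theta$. But $g$ vanishes on $X'$ with the limiting multiplicities. This contradicts Proposition 2 and proves (19).

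For $f\in B^2(\Omega)$, apply (19) to $g=f\cdot\phi(\cdot-\tau)$, where $\phi(x)=\prod\operatorname{sinc}(\eta x_j)$. Leibniz's rule gives
$$|f(\tau)|^2\le C'\sum_p\sum_{|\alpha|<m_p}|D^\alpha f(p)|^2\sum_{|\beta|<M}|D^\beta\phi(p-\tau)|^2.\tag{20}$$
Integration in $\tau$ proves the lower bound in (1). The upper bound follows from Lemma 2 with $\psi_p=\chi_{B_\delta(p)}$.

(b) Choose positive integers $L,r_1,\dots,r_n$ with $r_j/L<\omega_j$ and $\sum r_j/L>\pi^nD$. The function
$$g_j(t)=\prod_{l=1}^{r_j}\sin\frac{t-l\pi}L$$
has spectrum in $[-r_j/L,r_j/L]$. Its order of vanishing on $\pi\mathbb Z$ is periodic, with mean $r_j/L$.

Let $m_p$ be the order of vanishing of $g(x)=\prod g_j(x_j)$ at $p\in\pi\mathbb Z^n$, and let $X=\{p:m_p>0\}$. Orders add under multiplication, so $\pi^nD^-=\sum r_j/L$. The function $f=g\phi$, with $\eta$ small, has the required properties. □

**Remarks.** 1. For $n=1$, condition (14) is $D^->\omega/\pi$. One recovers the sufficiency part of Beurling's density theorem and of its version with multiplicities [12]. For subsets of a grid, Proposition 2 is an analogue of the Schwartz–Zippel lemma with multiplicities [9]. Here the grid is replaced by an arbitrary packing. A sharp density condition for sampling on hypersurfaces was found in [13].

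2. Without derivatives, (14) says that the boxes $B_\delta(p)$ fill more than the fraction $\delta\cdot\omega/\pi$ of space. If all $\delta_j\omega_j\le\pi$, the sets in (b) fill a fraction arbitrarily close to $1-\prod(1-\delta_j\omega_j/\pi)$. So for $m_p\equiv1$ the condition is sharp to first order in $\delta\cdot\omega$, and the factor $1/\pi$ cannot be lowered in any dimension. The exact threshold for $m_p\equiv1$ and $n\ge2$ is not determined here.

3. Unlike Theorem 1, this argument gives no explicit value of $A$.

## 4. Variations

**4.1. A fast iteration for many derivatives.** The algorithm of [10, Theorem 4] glues together Taylor polynomials and projects the result onto $B^2(\Omega)$. We keep this scheme, but expand in the variables $w_j$ and project in a weighted norm.

Fix $0<\lambda<1$. Let $X$ and $\psi_p$ be as in §2, with $\delta\cdot\omega\le\lambda^2m\pi$. Normalize as in the proof of Proposition 1, and keep the notation (8) and (9). Let $F_{p,k}$ be the Taylor polynomial of degree $k$ of $F_p$ at $0$. It is determined by the samples at $p$. Put
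$$T_pf(z)=F_{p,k}(w)\prod_j(1+w_j^2)^{-b_j},\qquad w_j=\tan\frac{z_j-p_j}2.$$

Let $\mathcal H=L^2(\mathbb R^n+iY,\,W^{-2}dx\,dy)$. By (4), the norm of $\mathcal H$ is equivalent to $\|\cdot\|$ on $B^2(\Omega)$, which is therefore a closed subspace of $\mathcal H$. Denote the orthogonal projection onto it by $\Pi$, and define
$$Rf=\Pi\Bigl(\sum_p\psi_p(x)\,T_pf(z)\Bigr).$$

**Theorem 3.** *Suppose that $\delta\cdot\omega\le\lambda^2(k+1)\pi$, and let $\gamma=\cosh(s/2)/\cosh s<1$, where $s=(1-\lambda)^{3/2}$. There is a constant $C$, depending only on $n$ and $\lambda$, such that for every $f\in B^2(\Omega)$ the iteration $f_0=0$, $f_{l+1}=f_l+R(f-f_l)$ satisfies*
$$\|f-f_l\|\le C\,m^{n/2}2^m\bigl(Cm^{3n/2}\gamma^m\bigr)^l\|f\|,\qquad m=k+1.\tag{21}$$
*In particular, it converges for all $k\ge k_0(n,\lambda)$, with a contraction factor that decreases exponentially in $k$.*

*Proof.* All constants below depend only on $n$ and $\lambda$.

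1. Let $f\ne0$ and $\nu(y)=\|f(\cdot+iy)\|/W(y)$. As in step 1 of Proposition 1, $\nu$ attains its maximum at some $y_0\in Y$. By (4),
$$|\log\nu(y)-\log\nu(y_0)|\le2m\max_j|y_j-y_{0,j}|.$$
So $\nu\ge e^{-2}\nu(y_0)$ on a subset of $Y$ of measure at least $cm^{-n}$. Also $e^{h(y)}\le2^mW(y)$. Hence
$$\|f\|\le\max\nu\le Cm^{n/2}\|f\|_{\mathcal H},\qquad\|f\|_{\mathcal H}\le C2^m\|f\|.\tag{22}$$

2. Let $z\in\mathbb R^n+iY$ and $p\in B_\delta(x)$. In the notation (11),
$$\frac{|f(z)-T_pf(z)|}{W(y)}=\Bigl|\sum_{l\ge m}c_l\Bigr|.$$
For $|\zeta|=e^{s/2}$ we have $|\zeta w_j|\le e^{-s/2}$. The points $p+2\arctan(\zeta w)$ therefore lie in $x+K$, for a compact set $K\subset\mathbb C^n$ depending only on $n$ and $\lambda$. The computation (12) on this circle gives
$$|G(\zeta)|\le e^{ms/2}\gamma^m\max_{x+K}\frac{|f|}W.$$
By Cauchy's estimates,
$$\frac{|f(z)-T_pf(z)|}{W(y)}\le\frac{\gamma^m}{1-e^{-s/2}}\max_{x+K}\frac{|f|}W.\tag{23}$$
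The same bound holds with $\sum_p\psi_p(x)T_pf(z)$ in place of $T_pf(z)$.

3. On a polydisc of radius $1/m$, the weight $W$ differs from its value at the center by at most a factor $e$. The sub-mean value property of $|f|^2$ gives
$$\max_{x+K}\frac{|f|^2}{W^2}\le Cm^{2n}\int_{x+K'}\frac{|f|^2}{W^2},$$
where $K'$ is the sum of $K$ and the closed unit polydisc. Now square (23), integrate over $\mathbb R^n+iY$, and use $\Pi f=f$ and (22):
$$\|f-Rf\|_{\mathcal H}\le Cm^n\gamma^m\max\nu\le Cm^{3n/2}\gamma^m\|f\|_{\mathcal H}.$$
Since $f-f_l=(\mathrm{Id}-R)^lf$, the estimate (21) follows from (22). □

**4.2. Spectrum in a ball.** Let $\Omega$ be the Euclidean unit ball. Denote by $\rho(n,k)$ the supremum of all $\rho$ with the following property: (1) holds, with $v_p=1$ and $m_p=k+1$, for every separated set that meets all closed balls of radius $\rho$.

Beurling's theorem gives $\rho(n,0)=\pi/2$, and on the line $\rho(1,k)=(k+1)\pi/2$. In view of Theorem 1 one might expect the value $(k+1)\pi/2$ in general. This is not the case.

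**Theorem 4.** (a) *For all $n$ and $k$, $\ \rho(n,k)\ge k+1$.*

(b) *If $n\ge2$ and $3$ divides $k+1$, then $\rho(n,k)\le\frac{4\pi}9(k+1)$.*

(c) *There is an absolute constant $C$ such that*
$$\rho(n,k)\le\Bigl(1+\frac{C\log d}d\Bigr)(k+d),\qquad2\le d\le n.$$

*Consequently $\inf_n\rho(n,k)=k+O(\sqrt{k\log k})$ as $k\to\infty$.*

*Proof.* (a) Let $X$ meet all closed balls of radius $\rho<m$, and let $f\in B^\infty(\Omega)$. Write a point $x\notin X$ as $p+te$, with $p\in X$, $|e|=1$ and $0<t\le\rho$. The function $g(z)=f(p+ze)$ satisfies $|g(z)|\le\|f\|_\infty\exp|\operatorname{Im}z|$.

We use the substitution familiar from Kapteyn's inequality for Bessel functions [19, §8.7]. For $|\zeta|<1$ put
$$G(\zeta)=g\Bigl(\frac{2m\zeta}{1+\zeta^2}\Bigr)\exp\Bigl(-m\,\frac{1-\zeta^2}{1+\zeta^2}\Bigr).$$
Then $|G|\le\|f\|_\infty$, because
$$\Bigl|\operatorname{Im}\frac{2\zeta}{1+\zeta^2}\Bigr|=\frac{2|\operatorname{Im}\zeta|\,(1-|\zeta|^2)}{|1+\zeta^2|^2}\le\frac{1-|\zeta|^4}{|1+\zeta^2|^2}=\operatorname{Re}\frac{1-\zeta^2}{1+\zeta^2}.$$

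Write $t=m/\cosh\tau$ with $\tau>0$. This point corresponds to $\zeta=\exp(-\tau)$. Subtracting the Taylor polynomial of $G$ of degree $k$ and applying the Schwarz lemma, we get
$$|f(x)|\le\exp\bigl(-m(\tau-\tanh\tau)\bigr)\|f\|_\infty+C_{n,k}\max_{|\alpha|\le k}|D^\alpha f(p)|.$$
Since $\cosh\tau\ge m/\rho>1$, the coefficient of $\|f\|_\infty$ is at most a constant less than $1$. Thus an inequality of the form (19) holds on $B^\infty(\Omega)$.

By scaling, it also holds for spectrum in a slightly larger ball. The argument (20) then gives the lower bound in (1), and Lemma 2 gives the upper bound.

For (b) and (c) we use the following observation. Let $g\ne0$ be an exponential sum on $\mathbb R^d$, $d\le n$, with frequencies in the open unit ball. Suppose that $g$ vanishes to order $m$ on a lattice $\Lambda$ with covering radius $\rho$. Multiplying $g$ by a function in $L^2(\mathbb R^n)$ with small spectrum gives a nonzero element of $B^2(\Omega)$ that vanishes to order $m$ on $\Lambda\times\eta\mathbb Z^{n-d}$, for every $\eta>0$. Hence $\rho(n,k)\le\rho$.

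(b) Take unit vectors $e_1,e_2,e_3\in\mathbb R^2$ with sum $0$, and put $g(x)=\prod_{l=1}^3\sin(e_l\cdot x/2)$. The frequencies of $g$ are among $0,\pm e_1,\pm e_2,\pm e_3$. Its zero lines cut the plane into equilateral triangles of height $2\pi$. Their vertices are triple zeros, and they form a lattice with covering radius $4\pi/3$. For $m=3r$, apply the observation to $g(cx/r)^r$ and let $c\uparrow1$.

(c) This is Landau's dimension count, applied to a thin covering. By Rogers [17], there is a lattice covering of $\mathbb R^d$ by equal balls with density $\vartheta\le Cd^2$. Scale its lattice $\Lambda$ to have covering radius $\rho$. Then $\det\Lambda=V_d\rho^d/\vartheta$, where $V_d=\pi^{d/2}/\Gamma(d/2+1)$.

Let $\Lambda^*=\{\xi:\xi\cdot\Lambda\subset2\pi\mathbb Z\}$. By averaging, some translate of $\Lambda^*$ has at least
$$\frac{V_d\det\Lambda}{(2\pi)^d}=\frac{V_d^2\rho^d}{(2\pi)^d\vartheta}\ge\frac{\rho^d}{(d+1)\,\vartheta\,d!}$$
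points in the open unit ball. Here we used $d!/\Gamma(d/2+1)^2\ge2^d/(d+1)$.

Vanishing to order $m$ at the origin imposes $\binom{d+k}d\le(k+d)^d/d!$ linear conditions. So if $\rho>\bigl((d+1)\vartheta\bigr)^{1/d}(k+d)$, some nonzero exponential sum with these frequencies vanishes to order $m$ at $0$. Translation by an element of $\Lambda$ multiplies this sum by a constant, so it vanishes to order $m$ on all of $\Lambda$. This proves (c).

The last assertion follows from (a) and (c) with $d=\lceil\sqrt{k\log k}\,\rceil$. □

**Remarks.** 1. Part (a) improves the radius of [2], which is asymptotic to $(k+1)/e$, by the factor $e$. By (c), the resulting coefficient of $k$ is the best one valid in all dimensions. The proof of (a) applies unchanged to any symmetric convex body $\Omega$, with distances measured in the norm $\max_{\xi\in\Omega}x\cdot\xi$.

2. The exact value of $\rho(n,k)$ for $n\ge2$ and $k\ge1$ is not determined here.

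## Bibliography

1. B. Adcock, M. Gataric, and A. C. Hansen, *Weighted frames of exponentials and stable recovery of multidimensional functions from nonuniform Fourier samples*, Appl. Comput. Harmon. Anal. **42** (2017), 508–535.

2. B. Adcock, M. Gataric, and A. C. Hansen, *Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements*, J. Fourier Anal. Appl. **23** (2017), 1311–1347; arXiv:1411.0300.

3. B. Adcock, M. Gataric, and J. L. Romero, *Computing reconstructions from nonuniform Fourier samples: Universality of stability barriers and stable sampling rates*, Appl. Comput. Harmon. Anal. **46** (2019), 226–249.

4. J. J. Benedetto and H.-C. Wu, *Nonuniform sampling and spiral MRI reconstruction*, Proc. SPIE **4119** (2000), 130–141.

5. B. Berndtsson, *Zeros of analytic functions of several variables*, Ark. Mat. **16** (1978), 251–262.

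6. A. Beurling, *Local harmonic analysis with some applications to differential operators*, and *Balayage of Fourier–Stieltjes transforms*, The Collected Works of Arne Beurling, Vol. 2, Birkhäuser, Boston, 1989.

7. R. P. Boas, *Entire functions*, Academic Press, New York, 1954.

8. R. J. Duffin and A. C. Schaeffer, *A class of nonharmonic Fourier series*, Trans. Amer. Math. Soc. **72** (1952), 341–366.

9. Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput. **42** (2013), 2305–2328.

10. K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp. **59** (1992), 181–194.

11. K. Gröchenig and H. Razafinjatovo, *On Landau's necessary density conditions for sampling and interpolation of band-limited functions*, J. London Math. Soc. (2) **54** (1996), 557–565.

12. K. Gröchenig, J. L. Romero, and J. Stöckler, *Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames*, Constr. Approx. **51** (2020), 1–25.

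13. B. Jaye, M. Mitkovski, and M. N. Vempati, *A sharp sufficient condition for mobile sampling in terms of surface density*, arXiv:2308.13509.

14. H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. **117** (1967), 37–52.

15. A. Olevskii and A. Ulanovskii, *On multi-dimensional sampling and interpolation*, Anal. Math. Phys. **2** (2012), 149–170.

16. H. N. Razafinjatovo, *Iterative reconstructions in irregular sampling with derivatives*, J. Fourier Anal. Appl. **1** (1995), 281–295.

17. C. A. Rogers, *Lattice coverings of space*, Mathematika **6** (1959), 33–39.

18. L. I. Ronkin, *On discrete sets of uniqueness for entire functions of several variables of exponential type*, Dokl. Akad. Nauk SSSR **218** (1974), 764–767.

19. G. N. Watson, *A treatise on the theory of Bessel functions*, 2nd ed., Cambridge Univ. Press, 1944.
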